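# QUASI-SUBGRADIENTS AND SURROGATE DUALITY: A CORRECTED EQUIVALENCE WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

Greenberg and Pierskalla [3] introduced quasi-conjugates to do for surrogate duality what convex conjugates do for Lagrangian duality. Their main theorem, on which they base surrogate duality, is Theorem 9 of [3]. It asserts that for every $f:R^n\to[-\infty,\infty]$ and every $x$,

$$\partial^*f(x)\neq\emptyset\iff f(x)=f^{**}(x). \tag{$*$}$$

**This assertion is false for every $n\ge2$, so it cannot be proved at its printed strength.** The forward implication is true, but the converse fails even for lower semi-continuous quasi-convex functions.

This paper gives a counterexample that can be checked by hand, and a short proof of $(*)$ under an added hypothesis: $f$ is upper semi-continuous along the segments of a convex set that contains $\{w\mid f(w)<f(x)\}$ and has $x$ in its relative interior. Quasi-convexity is not assumed. The proof consists of one separation and one step along a segment. It needs no sequence of multipliers and no result of [3]. We also determine exactly which strict level sets guarantee $(*)$ with no further assumption on $f$.

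The closest earlier work is that of Volle and Martínez-Legaz [11]. They observed that even quasi-convexity at a point, which amounts to $f(x)=f^{**}(x)$, does not ensure a quasi-subgradient, and they proved our Corollary 2.1. Example 1 adapts a ratio function of Daniilidis and Martínez-Legaz [1]. Separating $x$ from its strict level set is the standard argument for upper semi-continuous quasi-convex functions [5, 8], and it goes back in surrogate duality to Luenberger [6]. The descriptions of [1] and [11] are from memory, and we have not compared our proofs with theirs. We therefore claim neither the discovery that $(*)$ fails nor a shortening of the standard quasi-convex argument.

Section 2 collects the definitions and elementary implications. Section 3 contains the counterexample and the corrected theorems, and section 4 applies them to the surrogate dual.

## 2. *Definitions and elementary properties*

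Let $f:R^n\to[-\infty,\infty]$. We write $wy$ for the inner product, take $\operatorname{Inf}\emptyset=+\infty$, and put

$$L_cf=\{w\mid f(w)\le c\},\qquad L^o_cf=\{w\mid f(w)<c\}.$$

The function $f$ is *quasi-convex* if these sets are convex. With a point $x$ fixed, let

$$S=L^o_{f(x)}f,\qquad q(y)=\operatorname{Inf}\{f(w)\mid wy\ge xy\}.$$

Taking $w=x$ shows that $q(y)\le f(x)$.

**Definition:** The *$z$-quasi-conjugate* of $f$ is $f_z^*(y)=z-\operatorname{Inf}\{f(w)\mid wy\ge z\}$, and $f^{**}=\operatorname{Sup}_z(f_z^*)_z^*$. The *quasi-subdifferential* $\partial^*f(x)$ is the set of $y$ with $q(y)=f(x)$.

For finite $f(x)$, the last condition is the equation $f(x)+f^*_{xy}(y)=xy$ used in [3]. By substitution, $f^{**}(x)$ is the supremum of $\operatorname{Inf}\{f(w)\mid wy\ge z\}$ over the pairs $(y,z)$ with $z\le xy$. For each $y$ the best choice is $z=xy$, so

$$f^{**}(x)=\operatorname{Sup}_y\,q(y)\le f(x). \tag{1}$$

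Also, $q(y)\ge c$ means that $wy<xy$ throughout $L^o_cf$. In particular,

$$y\in\partial^*f(x)\iff wy<xy\ \text{ for all } w\in S. \tag{2}$$

We use the following textbook theorem ([10], Theorem 11.3, with one of the sets a point).

**Separation theorem:** If $K\subset R^n$ is nonempty and convex and $x\notin K$, there is a vector $y$ such that $wy\le xy$ for all $w\in K$, with strict inequality for at least one $w\in K$.

The next three facts are known (see [3, 9]). We include proofs for completeness.

**Theorem 1:**

(i) If $\partial^*f(x)\ne\emptyset$, then $f(x)=f^{**}(x)$.

(ii) If $f(x)=f^{**}(x)$, then $x\notin\operatorname{conv}S$.

(iii) If $f$ is quasi-convex and is lower semi-continuous at $x$, then $f(x)=f^{**}(x)$.

**Proof:**

(i) This is immediate from (1).

(ii) Suppose $x$ is a convex combination of $w^1,\dots,w^k\in S$. For each $y$, some $w^i$ satisfies $w^iy\ge xy$. Hence $f^{**}(x)\le\max_i f(w^i)<f(x)$.

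(iii) Let $c<f(x)$ be real. The closed convex set $K=\operatorname{cl}L^o_cf$ misses $x$, by lower semi-continuity. If $K$ is empty, then $q(0)\ge c$. Otherwise let $p$ be the point of $K$ nearest to $x$, and put $y=x-p$. For $w\in K$ we have $wy\le py<xy$, so $q(y)\ge c$. Thus $f^{**}(x)\ge c$ for every real $c<f(x)$. Q.E.D.

## 3. *Existence of quasi-subgradients*

By (1), the equivalence $(*)$ says that the supremum of $q$ is attained whenever it equals $f(x)$. We first show that attainment can fail.

**Example 1:** On $R^2$ define

$$f(w)=\begin{cases}0&\text{if } w_1\le0,\ w_2\le 0,\\ -w_2/w_1&\text{if } w_1<0<w_2,\\ +\infty&\text{otherwise.}\end{cases}$$

For real $c\ge0$ we have $L_cf=\{w\mid w_1\le0,\ cw_1+w_2\le0\}$, and $L_cf$ is empty for $c<0$. So $f$ is quasi-convex, lower semi-continuous and isotonic (nondecreasing in each coordinate). Take $x=(-1,1)$, where $f(x)=1$.

For $0<c<1$ and $y=(c,1)$, every $w\in L_cf$ satisfies $wy\le0<1-c=xy$. Hence $q(y)\ge c$, and so $f^{**}(x)=1=f(x)$.

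Now suppose $y\in\partial^*f(x)$. Since the origin belongs to $S$, (2) gives $xy>0$. The points $(-2,2c)$, $0<c<1$, also belong to $S$, and they tend to $2x$ as $c\to1$. So (2) gives $2xy\le xy$, a contradiction. Therefore $\partial^*f(x)=\emptyset$.

Adding variables on which $f$ does not depend gives a counterexample in every dimension $n\ge2$.

The example locates the error in [3]. The proof there normalizes a maximizing sequence for $q$ and asserts that a limit point maximizes $q$. Here $q(c,1)\to1$ as $c\uparrow1$, but $q(1,1)=0$, because the limiting half-space contains the origin.

The example also refutes Theorem 10 and Corollaries 10.2 and 10.3 of [3]. Indeed, $f$ is continuous near $x$, the point $x$ lies on the boundary of $L_1f$, and $f(x+h)>f(x)$ for every nonzero $h\ge0$.

The trouble is that $f$ jumps upward on leaving the origin along a segment. Excluding such jumps restores the equivalence.

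**Theorem 2:** Let $C$ be a convex set with $S\subset C$ and $x\in\operatorname{ri}C$. Assume that the restriction of $f$ to each segment in $C$ is upper semi-continuous. Then the following are equivalent:

(i) $\partial^*f(x)\ne\emptyset$.

(ii) $f(x)=f^{**}(x)$.

(iii) $x\notin\operatorname{conv}S$.

**Proof:** Theorem 1 gives (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Assume (iii). If $S$ is empty, every $y$ satisfies (2). Otherwise, separation gives $y$ with $wy\le xy$ on $S$, and $w^0y<xy$ for some $w^0\in\operatorname{conv}S\subset C$.

Since $x\in\operatorname{ri}C$, the point $u=x+\varepsilon(x-w^0)$ lies in $C$ for some $\varepsilon>0$, and $uy>xy$. Let $w\in S$. By upper semi-continuity on $[w,u]$, we have $(1-t)w+tu\in S$ for some $t\in(0,1)$. Thus

$$(1-t)\,wy+t\,uy\le xy,$$

which forces $wy<xy$. By (2), $y\in\partial^*f(x)$. Q.E.D.

With $C=R^n$, we obtain $(*)$ at every point for every function that is upper semi-continuous along lines. Another choice of $C$ gives a valid replacement for Theorem 10 of [3].

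**Corollary 2.1** [11]**:** Let $f$ be quasi-convex, and upper semi-continuous on each segment in $\operatorname{dom}f=\{w\mid f(w)<+\infty\}$. Then $\partial^*f(x)\ne\emptyset$ for all $x\in\operatorname{ri}\operatorname{dom}f$.

**Proof:** Take $C=\operatorname{dom}f$. The set $S$ is convex and does not contain $x$. Q.E.D.

We next ask how much of $(*)$ survives with no continuity assumption.

**Definition** (Fenchel [2])**:** A set is *evenly convex* if it is the intersection of a family, possibly empty, of open half-spaces.

The next theorem gives the weakest condition on the strict level set alone that ensures $(*)$. The induction in its proof is the lexicographic separation of Hammer [4] and Martínez-Legaz [7], written in terms of sequences.

**Theorem 3:** For a set $S\subset R^n$, the following are equivalent:

(i) $\operatorname{conv}S$ is evenly convex.

(ii) The equivalence $(*)$ holds for every pair $(f,x)$ with $L^o_{f(x)}f=S$.

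**Proof:** Assume (i), and let $f(x)=f^{**}(x)$. By Theorem 1(ii), $x\notin\operatorname{conv}S$, so there are $y$ and $\alpha$ with $wy<\alpha\le xy$ for all $w\in S$. By (2), $y\in\partial^*f(x)$. The other direction of $(*)$ is Theorem 1(i).

For the converse we first prove a claim. *If $K$ is a convex subset of a Euclidean space and $0\notin K$, there is a bounded sequence $\{y^k\}$ such that each $w\in K$ satisfies $wy^k<0$ for all large $k$.*

We use induction on the dimension of the space. The claim is trivial when $K$ is empty, which covers dimension zero. Otherwise, separation gives $y\ne0$ with $wy\le0$ on $K$. Let $\{z^k\}\subset y^\perp$ be a sequence given by the induction hypothesis for $K\cap y^\perp$, and put $y^k=y+z^k/k$. If $wy<0$, then $wy^k<0$ for large $k$ because $\{z^k\}$ is bounded. If $wy=0$, then $wy^k=wz^k/k<0$ for large $k$. This proves the claim.

Now assume (ii). The empty set is evenly convex, so suppose $S\ne\emptyset$. Let $x\notin\operatorname{conv}S$, translate so that $x=0$, and apply the claim to $\operatorname{conv}S$. For $w\in S$, let $k(w)$ be the least positive integer such that $wy^k<0$ for all $k\ge k(w)$. Define

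$$f(w)=\begin{cases}-1/k(w)&\text{if } w\in S,\\ 0&\text{otherwise.}\end{cases}$$

Then $f(0)=0$ and $L^o_0f=S$. If $wy^k\ge0$, then either $w\notin S$ or $k(w)>k$. Hence $q(y^k)\ge-1/k$ for every $k$, and $f^{**}(0)=f(0)$.

By (ii) and (2), some open half-space contains $\operatorname{conv}S$ and misses $x$. Since $x\notin\operatorname{conv}S$ was arbitrary, (i) follows. Q.E.D.

**Corollary 3.1:** The equivalence $(*)$ holds for all $f:R^n\to[-\infty,\infty]$ and all $x$ if and only if $n=1$ (where $n\geq 1$).

**Proof:** Every interval in $R^1$ is an intersection of open half-lines, so Theorem 3 applies. Example 1 covers $n\ge2$. Q.E.D.

## 4. *Surrogate duality*

Let $\varphi:U\to R$ and $g:U\to R^m$, where $U$ is any set. For $\beta\in R^m$ put

$$F(\beta)=\operatorname{Inf}\{\varphi(u)\mid g(u)\ge\beta\}.$$

For a fixed right-hand side $b$, the surrogate dual is

$$D(b)=\operatorname{Sup}_{\lambda\ge0}\,d(\lambda),\qquad d(\lambda)=\operatorname{Inf}\{\varphi(u)\mid\lambda g(u)\ge\lambda b\}.$$

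In [3], the equality $D(b)=F(b)$ is deduced for bounded $g$ and quasi-convex, lower semi-continuous $F$. The deduction uses Corollary 10.3 there, which Example 1 refutes. The equality itself is correct, and boundedness is not needed.

**Theorem 4:**

(i) If $F$ is quasi-convex and is lower semi-continuous at $b$, then $D(b)=F(b)$.

(ii) Suppose that $(F,b)$ satisfies the hypotheses of Theorem 2, or that $\operatorname{conv}L^o_{F(b)}F$ is evenly convex. Then $D(b)=F(b)$ if and only if $d(\lambda)=F(b)$ for some $\lambda\ge0$.

**Proof:** Form $q$ from $F$ at the point $b$. Then $q(\lambda)$ is the infimum of $\varphi(u)$ over those $u$ for which some $\beta\le g(u)$ satisfies $\lambda\beta\ge\lambda b$.

If $\lambda\ge0$, such a $\beta$ exists exactly when $\lambda g(u)\ge\lambda b$, so $q(\lambda)=d(\lambda)$. If some $\lambda_i<0$, such a $\beta$ exists for every $u$, since we may lower the $i$-th coordinate of $g(u)$ as far as we like. In that case $q(\lambda)=d(0)$.

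Thus $q$ on $R^m$ takes the same values as $d$ on the non-negative orthant. It follows that $D(b)=F^{**}(b)$, and that $\partial^*F(b)\ne\emptyset$ exactly when $d(\lambda)=F(b)$ for some $\lambda\ge0$. Now (i) follows from Theorem 1(iii), and (ii) from Theorems 2 and 3. Q.E.D.

The hypotheses of (i) do not ensure an optimal multiplier, even for a compact program with polynomial data.

**Example 2:** Minimize $t$ over $(s,t)\in[0,2]^2$ subject to $s\le1$ and $st\ge1$. Here $g(s,t)=(-s,st)$, $b=(-1,1)$ and $F(b)=1$.

For real $c\ge0$, the set $L_cF$ is the sum of the non-positive orthant and the segment from $0$ to $(-2,\,2\min\{c,2\})$. For $c<0$ it is empty. So $F$ is quasi-convex and lower semi-continuous.

The surrogate constraint is $\lambda_1(1-s)+\lambda_2(st-1)\ge0$. If $\lambda_1\ge\lambda_2$, the point $(0,0)$ satisfies it, and $d(\lambda)=0$. Otherwise we may scale $\lambda$ to $(c,1)$ with $0\le c<1$. The constraint becomes $s(t-c)\ge1-c$, and $d(\lambda)=(1+c)/2$. Hence $D(b)=1=F(b)$, but no multiplier attains this value.
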